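# THE ACCURACY–AUDIT FRONTIER: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing one of $N$ model responses can raise accuracy while making that accuracy harder to estimate from $L$ base labels. The main theorem of Anonymous (2026) describes the optimal tradeoff by a dual formula and an adjusted-score selection rule. Its proof combines random-set selection, majorization theory, Lagrange duality, and a minimax theorem. We prove the whole theorem by writing down a dual optimum and checking it along a line segment. The multiplier is a slope of the frontier, and the witness is the optimal density, rescaled and clipped. Beyond integration and one-variable convexity, the only result used is projection onto a closed convex set in Hilbert space. The argument includes attainment, measurable realization, and both endpoints, and it holds on arbitrary measurable spaces. We also shorten the proof of the accompanying minimax lower bound and obtain its best universal constant, $1/16$.

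## 1 INTRODUCTION

A selector changes the distribution of a model's answers. If the selected law has density $w$ relative to the base law $\mu$, and $\eta$ is the probability of correctness, then selected accuracy is $\int\eta w\,d\mu$. Labels drawn from $\mu$ say less about this number when $w$ is concentrated. Anonymous (2026) measures the difficulty by an *audit radius* $\omega_L(w)$ and maximizes accuracy subject to $\omega_L(w)\le r$. Theorem 5.2 of that paper shows that an optimal selector maximizes an adjusted score $\eta-\lambda^*h^*$ within each pool.

The original proof obtains each object from a separate existence argument. Lagrange duality introduces $\lambda^*$. Sion's theorem introduces $h^*$. Weak compactness and coercivity show that the dual is attained. Artstein's theorem and disintegration turn the optimal density into a selector.

Our question is: *can the dual solution be read directly from the optimal density?* It can. If $w^*$ is optimal and $F(r)$ is the optimal accuracy, then

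$$\lambda^*=F'_+(r),\qquad h^*=\min\{1,w^*/\kappa\} \tag{1}$$

is dual optimal, where $\kappa$ makes $\|h^*\|_2^2=1/L$ (Theorem 5.1). The reason is that the audit radius is differentiable at every reachable density, with the clipped function in (1) as its gradient. This follows from a pointwise sign comparison (Lemma 4.1), which also settles uniqueness at the smallest radius. Selectors are obtained by least squares (Theorem 3.1).

Appendices A–C give the complete proof, and use no result of Anonymous (2026). Appendix D proves the evaluation law that gives the radius its statistical meaning (Theorem 4.2). The frontier proof does not depend on it.

## 2 RELATED WORK

The model and the three theorems below are due to Anonymous (2026), apart from the refinements noted after their statements. That paper contains the only earlier proof of the frontier theorem that we know. It also uses the clipped witness to compute the radius and, in its Appendix H, identifies it as the unique witness of a one-prompt optimum once duality is established. We reverse this order and derive duality from the witness. Two classical principles guide the argument: multipliers are slopes of value functions (Rockafellar, 1970), and a maximum with a stable, unique maximizer is differentiable (Danskin, 1967). We verify the instances needed directly.

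For one prompt, the description of reachable laws is a form of Border's theorem on symmetric reduced-form auctions (Border, 1991), with $w/N$ as a bidder's interim winning probability. Hart & Reny (2015) give a simple proof and a stochastic-dominance formulation. Goeree & Kushnir (2013) develop the support-function approach, which Anonymous (2026, Appendix K) also takes for finite banks. Our realization step is this separation idea in nearest-point form. Carrying it out in one Hilbert space treats all prompts together.

Evaluation from base labels is an off-policy problem. Clipped weights are studied by Ionides (2008), minimax rates at all sample sizes by Ma et al. (2022), and efficient evaluation of best-of-$N$ by Schweisthal et al. (2026). Our lower bound uses the standard two-point Hellinger method (Hasminskii & Ibragimov, 1975), with Cauchy–Schwarz applied directly to the risk in the manner of Brown & Low (1996). The upper bounds in Appendix D follow the original proof.

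## 3 SELECTORS AND THEIR LAWS

Let $X\sim P_X$ be a prompt and let $Z_1,\dots,Z_N$ be conditionally i.i.d. from a probability kernel $P_X(dz)$, written $P_x$ when $X=x$. Both measurable spaces are arbitrary, and atoms are allowed. Let $\mu$ be the law of $(X,Z_1)$. Write $\langle f,v\rangle=\int fv\,d\mu$ and $\|f\|^2=\langle f,f\rangle$. A *density* is a measurable $w\ge0$ with $\int w\,d\mu=1$, and $w_x=w(x,\cdot)$. Functions equal almost everywhere are identified.

Put

$$G(t)=1-(1-t)^N,\qquad g_N(t)=G'(t)=N(1-t)^{N-1}.$$

Let $w_x^\downarrow$ be the decreasing rearrangement of $w_x$ under $P_x$. The set $\mathcal K_N$ consists of the densities with $w_x\prec g_N$ for almost every $x$. This means that $\int_0^t w_x^\downarrow\le G(t)$ for $0\le t\le1$, with equality at $t=1$.

A *selector* is a measurable map $p$ from pools $(X,Z_{1:N})$ to probability vectors in $\mathbb R^N$. It returns candidate $i$ with probability $p_i$. We write $w_p$ for the density of its output, and say that $p$ *realizes* $w_p$. For a bounded measurable score $f$, set

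$$\mathcal M_N(f)=\mathbb E\max_{i\le N}f(X,Z_i).$$

**Theorem 3.1 (Reachable laws).** *For a density $w$, the following are equivalent:*

1. *$w\in\mathcal K_N$.*
2. *For almost every $x$, the measure $Q_x=w_xP_x$ has mass one and*
$$Q_x(B)\le G(P_x(B))\quad\text{for every measurable }B. \tag{2}$$
3. *Some selector realizes $w$.*

*Moreover, every bounded measurable $f$ satisfies*

$$\max_{w\in\mathcal K_N}\langle f,w\rangle=\mathcal M_N(f). \tag{3}$$

To realize $w$, take the selector whose density is closest to it. If the residual were nonzero, occasionally running best-of-$N$ with that residual as the score would bring the density closer (Appendix A).

## 4 THE AUDIT RADIUS AND ITS WITNESS

For a label budget $L\ge1$, define

$$\mathcal H_L=\{h:0\le h\le1,\ \|h\|^2\le1/L\},\qquad \omega_L(w)=\sup_{h\in\mathcal H_L}\langle w,h\rangle.$$

As a supremum of linear functionals of norm at most one, $\omega_L$ is convex and continuous on $L^2(\mu)$. The next lemma gives its gradient.

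**Lemma 4.1 (Clipped witness).** *Let $w$ be a density with $\mu(w>0)>1/L$. There is $\kappa>0$ such that $h_w=\min\{1,w/\kappa\}$ has $\|h_w\|^2=1/L$, and*

$$\langle w,h_w-h\rangle\ge\frac\kappa2\|h_w-h\|^2\qquad\text{for all }h\in\mathcal H_L. \tag{4}$$

*Hence $\omega_L(w)=\langle w,h_w\rangle$, and every density $v$ with $v-w\in L^2(\mu)$ satisfies*

$$\omega_L(v)\le\langle v,h_w\rangle+\frac{\|v-w\|^2}{2\kappa}. \tag{5}$$

Thus one witness describes the radius near $w$ up to a second-order error (proof in Appendix B).

The same threshold connects the radius to estimation. Given $L$ independent base draws $(X_i,Z_i,Y_i)$, with binary labels of conditional mean $\eta(X_i,Z_i)$, let

$$R_L^*(w)=\inf_{\widehat A}\sup_{0\le\eta\le1}\mathbb E_\eta\big(\widehat A-\langle\eta,w\rangle\big)^2.$$

Put $s_\tau=\|w\wedge\tau\|/\sqrt L$, $b_\tau=\int(w-\tau)_+\,d\mu$, and $\rho_L(w)=\inf_{\tau\ge0}(s_\tau^2+b_\tau^2)$.

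**Theorem 4.2 (Evaluation law).** *For every density $w$ and integer $L\ge1$,*

$$\tfrac1{16}\omega_L(w)^2\le R_L^*(w)\le\tfrac14\rho_L(w),\qquad \rho_L(w)\le\omega_L(w)^2\le2\rho_L(w). \tag{6}$$

*For each fixed $\tau\ge0$, the projection onto $[0,1]$ of*

$$\frac12+\frac1L\sum_{i=1}^L\big(w(X_i,Z_i)\wedge\tau\big)\big(Y_i-\tfrac12\big) \tag{7}$$

*has worst-case risk at most $(s_\tau^2+b_\tau^2)/4$. No universal constant larger than $1/16$ is valid in (6).*

The original proof gives the constant $(1-1/\sqrt3)/32\approx0.013$.

## 5 THE FRONTIER AND ITS DUAL

Fix a measurable correctness function $0\le\eta\le1$. The *accuracy–audit frontier* is

$$F(r)=\mathcal F_{N,L}(r;\eta)=\sup\{\langle\eta,w\rangle:w\in\mathcal K_N,\ \omega_L(w)\le r\}. \tag{8}$$

Let $r_0=L^{-1/2}$. Let $r_N=\omega_L(g_N)$, computed under Lebesgue measure on $[0,1]$.

**Theorem 5.1 (Optimal selection under an audit constraint).** *Let $N\ge2$ and $L>1$.*

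**(a)** *For $r>r_0$, the supremum in (8) is attained, and*

$$F(r)=\min_{\lambda\ge0,\ h\in\mathcal H_L}\{\lambda r+\mathcal M_N(\eta-\lambda h)\}. \tag{9}$$

*The minimum is attained at $(\lambda,h_{w^*})$ for every primal optimum $w^*$ and every $\lambda$ between the one-sided derivatives $F'_+(r)$ and $F'_-(r)$.*

**(b)** *For $r>r_0$ and every optimal primal–dual triple $(w^*,\lambda^*,h^*)$, some selector realizes $w^*$ and returns only candidates in*

$$\operatorname*{argmax}_{i\le N}\{\eta(X,Z_i)-\lambda^*h^*(X,Z_i)\}. \tag{10}$$

**(c)** *The only feasible density at $r=r_0$ is $w\equiv1$. When $r\ge r_N$, all of $\mathcal K_N$ is feasible and $F(r)=\mathcal M_N(\eta)$.*

This is Theorem 5.2 of Anonymous (2026), with the dual optimum made explicit and without standard Borel or nonatomicity assumptions.

The proof mixes an optimal selector with a small amount of any other selector. Concavity of $F$ bounds the gain in accuracy by $\lambda$ times the excess radius. By (5), the radius changes to first order as the linear functional $\langle\cdot,h_{w^*}\rangle$ does. So no selector can improve the adjusted score (Appendix C).

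## 6 DISCUSSION

The table lists what replaces each ingredient of the original proof.

| Claim | Anonymous (2026) | This proof |
|---|---|---|
| Realization | Artstein (1983) and disintegration | Least squares over selectors |
| Primal attainment | Stop-loss description of $\mathcal K_N$ and weak compactness | The minimization principle used for least squares |
| Strong duality | Lagrange duality and Sion (1958) | Checking (1) along a segment |
| Dual attainment | Weak semicontinuity and coercivity | No further step |
| Uniqueness at $r_0$ | A perturbed family of witnesses | A constant $h$ in (4) |
| Redundancy at $r_N$ | Monotonicity under majorization | Jensen's inequality |

Like the original, the proof establishes that an optimal selector exists without giving its tie probabilities in closed form. Once an optimal density is known, the witness is determined by one scalar equation.

## A PROOF OF THE REACHABLE-LAW THEOREM

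**Conditions 1 and 2 are equivalent.** Fix a prompt at which $Q_x$ has mass one, drop the subscript, and put $\Lambda(t)=\int_0^tw^\downarrow$. Condition 1 implies (2), since

$$Q(B)=\int_0^\infty P(B\cap\{w>s\})\,ds\le\int_0^\infty\min\{P(B),P(w>s)\}\,ds=\Lambda(P(B)).$$

Conversely, let $0<t<1$ and $s=w^\downarrow(t)$. The interval $[P(w>s),P(w\ge s)]$ contains $t$. On it $\Lambda$ is affine, with endpoint values $Q(w>s)$ and $Q(w\ge s)$. By (2), $\Lambda\le G$ at both endpoints, and concavity of $G$ gives $\Lambda(t)\le G(t)$.

**Condition 3 implies condition 2.** By Fubini's theorem, the output of a selector $p$ at prompt $x$ has $P_x$-density

$$w_p(x,z)=\sum_{i=1}^N\int p_i(x,z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_N)\prod_{j\ne i}P_x(dz_j). \tag{11}$$

The output can lie in $B$ only if the pool meets $B$, an event of probability $G(P_x(B))$. This is (2).

**Minima over selectors exist.** Selectors form a closed convex subset $\mathcal S$ of the unit ball in the Hilbert space of square-integrable $\mathbb R^N$-valued functions of the pool. Each term in (11) is a conditional expectation, so $p\mapsto w_p$ is linear and continuous into $L^2(\mu)$. We use the following standard fact twice.

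> $(\ast)$ A continuous convex function $\Phi$ that is bounded below on a nonempty closed convex set $C\subseteq\mathcal S$ attains its minimum there.

Indeed, the projection theorem says that a nonempty closed convex set in a Hilbert space has a point $p$ of least norm, and that $\|q-p\|^2\le\|q\|^2-\|p\|^2$ for every $q$ in the set. Let $p^n$ be this point for $\{q\in C:\Phi(q)\le\inf_C\Phi+1/n\}$. These sets are nested, so $\|p^m-p^n\|^2\le\|p^m\|^2-\|p^n\|^2$ for $m\ge n$. The norms are therefore nondecreasing and bounded, and the sequence is Cauchy. Its limit minimizes $\Phi$.

**Condition 2 implies condition 3.** Let $w$ satisfy condition 2. For bounded $f\ge0$, apply (2) to its level sets:

$$\langle f,w\rangle=\iint_0^\infty Q_x(f_x>t)\,dt\,P_X(dx)\le\iint_0^\infty G\big(P_x(f_x>t)\big)\,dt\,P_X(dx)=\mathcal M_N(f). \tag{12}$$

Adding a constant extends $\langle f,w\rangle\le\mathcal M_N(f)$ to every bounded $f$. The selector $p^f$ that returns the first maximizer of $f$ has $\langle f,w_{p^f}\rangle=\mathcal M_N(f)$.

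Since $G(t)\le Nt$, inequality (2) gives $w\le N$. By $(\ast)$, choose a selector $p$ minimizing $\|w-w_p\|^2$. The residual $f=w-w_p$ is bounded. Differentiating along the segment from $p$ to $p^f$ gives $\langle f,w_{p^f}-w_p\rangle\le0$. Hence

$$\|f\|^2=\langle f,w\rangle-\langle f,w_p\rangle\le\mathcal M_N(f)-\langle f,w_{p^f}\rangle=0,$$

so $w=w_p$. Finally, (12) and the selector $p^f$ give (3). □

## B PROOF OF THE CLIPPED-WITNESS LEMMA

By dominated convergence, $\|\min\{1,w/\kappa\}\|^2$ is continuous in $\kappa>0$. It tends to $\mu(w>0)$ as $\kappa\to0$ and to zero as $\kappa\to\infty$, so it takes the value $1/L$.

Let $h\in\mathcal H_L$. The function $w-\kappa h_w=(w-\kappa)_+$ is nonnegative and vanishes unless $h_w=1$. Thus $(w-\kappa h_w)(h_w-h)\ge0$ pointwise, and

$$\langle w,h_w-h\rangle\ge\kappa\langle h_w,h_w-h\rangle=\frac\kappa2\big(\|h_w-h\|^2+\|h_w\|^2-\|h\|^2\big).$$

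Since $\|h\|\le\|h_w\|$, this proves (4). Cauchy–Schwarz and (4) then give

$$\langle v,h-h_w\rangle\le\|v-w\|\,\|h-h_w\|-\frac\kappa2\|h-h_w\|^2\le\frac{\|v-w\|^2}{2\kappa}.$$

Taking the supremum over $h$ proves (5). □

## C PROOF OF THE FRONTIER THEOREM

By Theorem 3.1, $\mathcal K_N$ is convex, contains the constant $1$, and has all its members bounded by $N$. Taking $B=\{w_x>0\}$ in (2) forces $P_x(B)=1$. Since $L>1$, Lemma 4.1 therefore applies to every $w\in\mathcal K_N$. The constant witness $r_0$ gives $\omega_L(w)\ge r_0$, and Cauchy–Schwarz gives $\omega_L(1)=r_0$.

**Part (a).** A primal optimum $w^*$ exists by $(\ast)$, applied to $-\langle\eta,w_p\rangle$ on $\{p\in\mathcal S:\omega_L(w_p)\le r\}$. For any $\lambda\ge0$ and $h\in\mathcal H_L$, feasibility and (3) give

$$F(r)\le\lambda r+\langle\eta-\lambda h,w^*\rangle\le\lambda r+\mathcal M_N(\eta-\lambda h). \tag{13}$$

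The function $F:[r_0,\infty)\to[0,1]$ is nondecreasing. It is concave because $\mathcal K_N$ and $\omega_L$ are convex. At $r>r_0$ its one-sided derivatives are therefore finite and nonnegative. Fix $\lambda$ between them, so that $F(s)-F(r)\le\lambda(s-r)$ for all $s\ge r_0$. Take $h=h_{w^*}$, with threshold $\kappa$.

Let $u\in\mathcal K_N$, $0<t\le1$, and $v=(1-t)w^*+tu$. The density $v$ is feasible at radius $\omega_L(v)$, so

$$\begin{aligned}
t\big(\langle\eta,u\rangle-F(r)\big)=\langle\eta,v\rangle-F(r)
&\le\lambda\big(\omega_L(v)-r\big)\\
&\le\lambda t\big(\langle h,u\rangle-r\big)+\frac{\lambda t^2}{2\kappa}\|u-w^*\|^2.
\end{aligned}$$

The last step uses (5) and $\langle h,w^*\rangle\le r$. Divide by $t$ and let $t\downarrow0$ to obtain

$$\lambda r+\langle\eta-\lambda h,u\rangle\le F(r).$$

Maximizing over $u$ with (3) gives $\lambda r+\mathcal M_N(\eta-\lambda h)\le F(r)$. Together with (13), this proves (9) and attainment at $(\lambda,h_{w^*})$.

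**Part (b).** For an optimal triple, both inequalities in (13) are equalities. Put $f=\eta-\lambda^*h^*$ and let $p$ realize $w^*$, by Theorem 3.1. Then

$$\mathbb E\sum_ip_i\Big(\max_jf(X,Z_j)-f(X,Z_i)\Big)=\mathcal M_N(f)-\langle f,w^*\rangle=0.$$

Every summand is nonnegative, so $p$ is almost surely supported on (10). On the exceptional null set, replace it by $p^f$. Averaging over permutations of the pool also makes it permutation equivariant, if desired.

**Part (c).** Suppose $w\in\mathcal K_N$ has $\omega_L(w)\le r_0$. Taking $h\equiv r_0$ in (4) gives $h_w\equiv r_0<1$. Thus $w\equiv\kappa r_0$ is constant, and so $w\equiv1$.

For the other endpoint, let $w\in\mathcal K_N$ and $h\in\mathcal H_L$. Let $h^\downarrow$ be the decreasing rearrangement of $h$ under $\mu$. It has the same distribution as $h$, so it is an admissible witness on $[0,1]$. By (12), Jensen's inequality for the concave function $G$, and $G'=g_N$,

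$$\langle h,w\rangle\le\int_0^1G\big(\mu(h>t)\big)\,dt=\int_0^1g_N(s)h^\downarrow(s)\,ds\le r_N.$$

Hence $\omega_L\le r_N$ on $\mathcal K_N$, and (3) gives $F(r)=\mathcal M_N(\eta)$ for $r\ge r_N$. □

## D PROOF OF THE EVALUATION LAW

**Upper bound.** The statistic (7) has bias $-\langle(w-\tau)_+,\eta-\frac12\rangle$, of absolute value at most $b_\tau/2$. Its variance is at most $s_\tau^2/4$. Projection onto $[0,1]$ does not increase its error. This proves the stated risk bound and $R_L^*(w)\le\rho_L(w)/4$.

**Comparison of $\rho_L$ and $\omega_L$.** Splitting $w=(w\wedge\tau)+(w-\tau)_+$ gives $\omega_L(w)\le s_\tau+b_\tau$, and hence $\omega_L(w)^2\le2\rho_L(w)$.

For the reverse comparison, it suffices to find $\tau$ with $\omega_L(w)=s_\tau+b_\tau$. If $\mu(w>0)\le1/L$, the witness $\mathbf 1\{w>0\}$ shows that $\tau=0$ works. Otherwise take $\tau=\kappa$ from Lemma 4.1. Then $s_\kappa=\kappa/L$, and integrating $wh_w=\kappa h_w^2+(w-\kappa)_+$ gives the equality.

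**Lower bound.** Fix $h\in\mathcal H_L$ and let $\eta_\pm=\frac12(1\pm h/\sqrt2)$. The targets $A_\pm=\langle\eta_\pm,w\rangle$ differ by $\langle w,h\rangle/\sqrt2$. Let $q_\pm$ be the densities of the two $L$-sample laws with respect to a common measure, including any independent randomness used by the estimator. The chord bound $1-s/2\ge2^{-s}$ on $[0,1]$ and Jensen's inequality give

$$\int\sqrt{q_+q_-}=\Big(\int\sqrt{1-h^2/2}\,d\mu\Big)^L\ge2^{-L\|h\|^2/2}\ge\frac1{\sqrt2}.$$

If $\widehat A$ has worst-case risk $R<\infty$, then Cauchy–Schwarz, applied to each integral below, gives

$$\tfrac12\langle w,h\rangle\le\int(A_+-\widehat A)\sqrt{q_+q_-}+\int(\widehat A-A_-)\sqrt{q_+q_-}\le2\sqrt R.$$

Taking the supremum over $h$ yields $R\ge\omega_L(w)^2/16$.

**Sharpness.** Let $L=1$ and $w\equiv1$, so that $\omega_L(w)=1$. When the target is $A$, the estimator $\frac14+\frac12Y_1$ of Hodges & Lehmann (1950) has risk

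$$\tfrac14A(1-A)+\big(\tfrac14-\tfrac12A\big)^2=\tfrac1{16}.$$

The lower bound in (6) is therefore an equality in this case. □
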